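# Minimum Cycle Bases: Deterministic $O(m^{2.915})$ Time for Directed Graphs, and Improvements for Sparse Undirected Graphs

Claude

*Autonomous unpublished manuscript*

We study deterministic algorithms for minimum cycle bases of a graph with $m$ edges, $n$ vertices and non-negative edge weights. The cycle space is taken over $\mathbb Q$ for directed graphs and over $\mathbb F_2$ for undirected graphs. The best published deterministic bounds are $O(m^3n)$ and $O(m^2n/\log n)$, respectively.

For directed graphs we obtain time $\tilde O(m^{(2\omega+4)/3})$, where $\omega$ is the exponent of matrix multiplication. This is $O(m^{2.915})$, a saving of more than a factor $n$ at every density.

For simple undirected graphs we obtain two bounds. The first is $O(m^2n\log(2m/n)/\log^2 n)$, a further logarithmic saving on sparse graphs. The second is $O(m^{2.915}+\tau mn)$, where $\tau$ is the largest amount of rank that a minimum directed basis loses modulo 2. It is polynomially below $n^3$ when $m=O(n)$ and $\tau\le n^{1-\epsilon}$.

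Categories and Subject Descriptors: G.2.2 [Discrete Mathematics]: Graph Theory—Graph Algorithms

Additional Key Words and Phrases: minimum cycle basis, derandomization, rank profile, $p$-adic lifting

## 1. INTRODUCTION

Let $G$ be a connected graph with $m$ edges, $n$ vertices and a non-negative weight on each edge. If $G$ is directed, a cycle may use edges in either direction, and its incidence vector records the direction by $+1$ or $-1$. These vectors span the *cycle space* over $\mathbb Q$. If $G$ is undirected, signs are dropped and the field is $\mathbb F_2$. In both cases the dimension is $N=m-n+1$. A *minimum cycle basis* (MCB) is a basis consisting of cycles whose total weight is as small as possible. Such bases are used in circuit analysis, chemistry, periodic scheduling and surface reconstruction; see the survey of Kavitha et al. [2009].

The first polynomial algorithm for undirected graphs is due to Horton [1987]. After work of de Pina [1995], Kavitha et al. [2004] and others, Mehlhorn and Michail [2009] reached time $O(m^2n/\log n+n^2m)$. Amaldi et al. [2010] removed the second term.

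The directed problem has been more expensive, because exact linear algebra over $\mathbb Q$ produces numbers with up to $\tilde O(m)$ bits. Liebchen and Rizzi [2005] obtained time $\tilde O(m^{\omega+1}n)$, Hariharan et al. [2008] obtained $O(m^3n+m^2n^2\log n)$, and Mehlhorn and Michail [2009] obtained $O(m^3n)$. To our knowledge, the last bound has remained the best deterministic one for general graphs. Fox and Stanley [2022] improved it for graphs of small genus. If errors are allowed, both problems can be solved in time $O(m^\omega)$ by the Monte Carlo algorithm of Amaldi et al. [2009].

**Our results.** All our algorithms are deterministic and exact.

- An MCB of a directed graph can be computed in time $\tilde O(m^{(2\omega+4)/3})=O(m^{2.915})$ (Theorem 4.5). For $m=O(n)$ the exponent drops from 4 to below 3.
- An MCB of an undirected graph can be computed in time $\tilde O(m^{(2\omega+4)/3})+O(\tau mn)$ (Theorem 5.2). Here $\tau$ is the maximum of $N-\operatorname{rank}_{\mathbb F_2}(\mathcal B)$ over the directed MCBs $\mathcal B$ of an arbitrary orientation. The algorithm need not know $\tau$.
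- An MCB of any simple undirected graph can be computed in time $O(m^2n\log(2m/n)/\log^2n)$ (Theorem 5.3). This is never worse than $O(m^2n/\log n)$, and is asymptotically better when $m=n^{1+o(1)}$.

The worst-case gain is therefore polynomial for directed graphs and at most logarithmic for undirected graphs. None of these bounds matches the Monte Carlo bound.

The directed algorithm cuts a sorted list of candidate cycles into intervals, each of which raises the rank only a little. Over $\mathbb Q$, the span of an interval is the column space of a single $N\times N$ Gram matrix, so the cuts can be found without testing individual cycles. We then choose coordinates in which the intervals become separate integer problems. One interval may still need $\tilde O(m)$ bits of precision. The main point is that the precisions of *all intervals together* sum to $\tilde O(m)$.

Section 2 fixes notation and reviews earlier methods. Section 3 supplies the linear algebra. Section 4 presents the directed algorithm, Section 5 treats undirected graphs, and Section 6 lists open problems.

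## 2. PRELIMINARIES AND RELATED WORK

We assume that $G$ contains a cycle and that its underlying graph is simple, so $n\le m\le n^2$. Subdividing every edge twice makes any graph simple and does not affect the bound for directed graphs. We use a RAM with $\Theta(\log m)$-bit words on which weights are added and compared in constant time. Logarithms are binary, and $\tilde O$ hides powers of $\log m$.

Fix a spanning tree and represent each cycle by its coordinates on the $N$ non-tree edges. This identifies the cycle space with $\mathbb Q^N$ or $\mathbb F_2^N$.

The *earliest basis* $\operatorname{eb}(A)$ of a matrix $A$ is the set of indices of the columns that are not spanned by the preceding columns. Linear maps preserve dependencies, so
$$\operatorname{eb}(SA)\subseteq \operatorname{eb}(A)\quad\text{for every matrix } S. \tag{1}$$

We write $\|M\|$ for the largest absolute value of an entry of $M$. An integer matrix is *small* if it has $O(m)$ rows and columns and $\|M\|=m^{O(1)}$. Its minors have $O(m\log m)$ bits by Hadamard's inequality.

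Let $\omega\in(2,5/2)$ be any constant such that $k\times k$ integer matrices with $O(\log m)$-bit entries can be multiplied in time $\tilde O(k^\omega)$. The value $2.372$ is admissible [Alman et al. 2025]. Throughout,
$$b=\lceil m^{(\omega-1)/3}\rceil,\qquad T=m^{(2\omega+4)/3}.$$
Then $b^2=O(m)$ and $b^3m=O(m^\omega)$. Each of $m^{\omega+1}/b$, $m^2b^2$, $m^\omega b$ and $m^{\omega+1/2}$ is $O(T)$.

We use three standard facts.

- Over $\mathbb F_p$ with $p=m^{O(1)}$, inverses and earliest bases of matrices with $O(m)$ rows and columns take time $\tilde O(m^\omega)$ [Jeannerod et al. 2013].
- Arithmetic, radix conversion, extended gcds and rational reconstruction on $t$-bit integers take time $\tilde O(t)$ [von zur Gathen and Gerhard 2013; Wang and Pan 2003]. Rational reconstruction recovers a fraction from its residue modulo $Q$ if its numerator and denominator are below $\sqrt{Q/2}$ in absolute value.
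- The entries that arise in Gaussian elimination over $\mathbb Q$ are quotients of minors of the input [Edmonds 1967].

### 2.1 Previous algorithms

Horton's candidates are the fundamental cycles of $n$ shortest path trees, one rooted at each vertex. Choose the shortest paths consistently by lexicographic tie-breaking [Hartvigsen and Mardon 1994]. A simple cycle is *isometric* if it contains the chosen path between any two of its vertices.

**Theorem 2.1** [Horton 1987; Amaldi et al. 2009]. *The isometric cycles contain an MCB over $\mathbb Q$ and an MCB over $\mathbb F_2$. They can be listed deterministically in time $\tilde O(mn)$. An isometric cycle through $v$ is a fundamental cycle of the tree rooted at $v$. Hence each vertex lies on at most $N$ isometric cycles, and their total number of edges is at most $nN$.*

Let $A=(a_1,\dots,a_K)$ have the isometric cycles as its columns, sorted by weight. It has rank $N$ and at most $nN$ non-zero entries. By the greedy rule for matroids, $\operatorname{eb}(A)$ is an MCB. This formulation appears in [Busaryev et al. 2012; Rathod 2020].

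The other classical tool is de Pina's *support vector*, a non-zero linear form that vanishes on the cycles found so far. By (1), the first candidate on which it does not vanish belongs to $\operatorname{eb}(A)$. Mehlhorn and Michail [2009] scan all candidates once per support vector. Over $\mathbb Q$ they repeat each scan for about $m$ primes. We also scan, but each scan covers only one interval and uses only the precision that this interval needs.

## 3. EXACT LINEAR ALGEBRA IN BLOCKS

The tools of this section adapt known techniques from computer algebra:

- Lemma 3.1 is a form of $p$-adic and high-order lifting [Dixon 1982; Storjohann 2005], with the double-plus-one step of Pauderis and Storjohann [2012].
- Lemma 3.2 adds baby steps and giant steps, in the spirit of Kaltofen and Villard [2004].
- Lemma 3.4 is a block version of Storjohann's determinant reduction. It uses modular triangularization as in [Domich et al. 1987].

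We prove the versions we need and do not claim that their bounds are the best possible.

### 3.1 Lifting

Let $M$ be a small non-singular matrix of order $\nu$, with $|\det M|$ known. Trial division finds a prime $p=\tilde O(m)$ not dividing $\det M$. Put $\beta=1+2\nu\|M\|$. Let $q=m^{O(1)}$ be a power of $p$ with $q\ge 2+2\nu\beta$. We also take $q$ larger than a few other polynomial bounds that appear below, none of which depends on $q$. Inversion modulo $p$ and Newton iteration give $M^{-1}\bmod q^2$ in time $\tilde O(m^\omega)$.

An integer vector $u'$ is a *$k$-residue* of an integer vector $u$ if
$$u=Mx+q^ku'\quad\text{for an integer vector $x$ with }\|x\|\le 2q^k .$$
Residues of matrices are taken column by column. The definition gives
$$\|u'\|\le q^{-k}\|u\|+2\nu\|M\|,\qquad \|M^{-1}u'\|\le 2+q^{-k}\|M^{-1}u\|. \tag{2}$$

**Lemma 3.1.** *Given $c$ integer vectors $u_i$ with $\|u_i\|\le q$ and integers $0\le k_i\le m^{O(1)}$, we can compute a $k_i$-residue of each $u_i$ in total time $\tilde O(m^\omega(1+c/m))$.*

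*Proof.* For an integer vector $v$, let $y=M^{-1}v\bmod q$ have entries in $[0,q)$, and put $\sigma(v)=(v-My)/q$. Then $v$ is a 0-residue and $\sigma(v)$ a 1-residue of $v$.

Suppose that $\mathrm{Id}=MX+q^kR$ exhibits $R$ as a $k$-residue of the identity. Suppose also that $u=Mx+q^lu'$ exhibits $u'$ as an $l$-residue of $u$, with $\|u'\|\le\beta$. Taking $v=Ru'$ gives
$$u=M\bigl(x+q^lXu'+q^{k+l}y\bigr)+q^{k+l+1}\sigma(Ru').$$
The bracket has norm at most $q^{k+l}(2+2\nu\beta+q)\le2q^{k+l+1}$. Thus $\sigma(Ru')$ is a $(k+l+1)$-residue of $u$. By (2), the condition $\|u'\|\le\beta$ holds for all residues of unit vectors, and for all residues of positive order of the $u_i$.

Put $R_0=\mathrm{Id}$ and $R_{j+1}=\sigma(R_j^2)$. Then $R_j$ is a $(2^j-1)$-residue of the identity, and the map $u'\mapsto\sigma(R_ju')$ raises the order by $2^j$. For $k_i\ge1$, start with $\sigma(u_i)$ and follow the binary expansion of $k_i-1$. For each of the $O(\log m)$ values of $j$, treat all vectors concerned together by matrix multiplication. ∎

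**Lemma 3.2.** *Let $U$ and $V^{\mathsf T}$ be small matrices with $\nu$ rows and at most $b$ columns.*

*(a) For $c=m^{O(1)}$, the matrix $M^{-1}U\bmod q^c$ can be computed in time $\tilde O(m^\omega(1+bc/m))$.*

*(b) The matrix $VM^{-1}U$ can be computed exactly in time $\tilde O(m^\omega)$.*

*Proof.* Fix $a\ge1$. Put $U_0=U$, and compute an $aj$-residue $U_j$ of $U$ for $1\le j\le c$ by Lemma 3.1. Define
$$Z_j=M^{-1}(U_j-q^aU_{j+1}).$$
By the definition of residues, $q^{aj}Z_j$ is an integer matrix of norm at most $4q^{a(j+1)}$. The matrix $(\det M)Z_j$ is also integral, and $q$ is coprime to $\det M$. Hence $Z_j$ is integral and $\|Z_j\|\le4q^a$. Telescoping gives
$$M^{-1}U\equiv\sum_{j<c}q^{aj}Z_j\pmod{q^{ac}}. \tag{3}$$

For (a), take $a=1$ and $q>8$. The $Z_j$ are then determined by their values modulo $q^2$, which we obtain together from $M^{-1}\bmod q^2$.

For (b), take $a=c=\tilde O(\sqrt m)$ so large that $q^{ac}$ exceeds twice the norm of the integer matrix $|\det M|\,VM^{-1}U$. Part (a), applied to $M^{\mathsf T}$, gives $VM^{-1}\bmod q^{a+1}$. Stack its $a+1$ base-$q$ digit matrices and multiply the stack by $(U_0,\dots,U_c)$. Since $b=O(\sqrt m)$, all dimensions are $\tilde O(m)$.

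The product yields every $VZ_j$ modulo $q^{a+1}$. If $q>8\nu\|V\|$, this determines $VZ_j$ exactly. Now (3) determines $|\det M|\,VM^{-1}U$. ∎

### 3.2 Semidefinite Schur complements

**Lemma 3.3.** *Let $M=\begin{pmatrix}P&U\\U^{\mathsf T}&D\end{pmatrix}$ be small and symmetric, where $P$ is empty or non-singular and $|\det P|$ is known. Suppose that $H=D-U^{\mathsf T}P^{-1}U$ is positive semidefinite of order $d$. In time $\tilde O(m^\omega(1+d/b))$ we can compute an index set $R$ with $|R|=\operatorname{rank}H$ and $\det H_{R,R}\neq0$, together with this determinant.*

*Proof.* View $H$ as the Gram matrix of real vectors $v_1,\dots,v_d$, and process them in groups of at most $b$. Maintain a set $R$ that indexes a basis of the span of the processed vectors. Let $P_R$ be the principal submatrix of $M$ on the indices of $P$ and $R$. Maintain also the non-zero integer $|\det P_R|=|\det P|\det H_{R,R}$.

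For the next group $J$, Lemma 3.2(b) gives the Schur complement $H'$ of $P_R$ in $P_{R\cup J}$. By the quotient formula,
$$H'=H_{J,J}-H_{J,R}H_{R,R}^{-1}H_{R,J}.$$
This is the Gram matrix of the components of the $v_j$, $j\in J$, orthogonal to the current span. We may therefore add $R'=\operatorname{eb}(H')$ to $R$ and multiply the determinant by $\det H'_{R',R'}$.

Every minor of $H'$ is, up to sign, a minor of $M$ divided by $\det P_R$. Gaussian elimination on $H'$ thus costs $\tilde O(b^3m)=\tilde O(m^\omega)$. ∎

In particular, taking $P$ empty and $D=B^{\mathsf T}B$ gives $|\det B|$ for a small square matrix $B$ in time $\tilde O(T)$.

### 3.3 A unimodular basis

**Lemma 3.4.** *Given a small non-singular $N\times N$ matrix $B$, we can compute in time $\tilde O(T)$ a small matrix $W$ such that $\det W=\pm1$ and $B^{-1}W$ is upper triangular.*

*Proof.* We let $k$ decrease from $N$ to 0. We maintain a small non-singular matrix $M$, with $|\det M|$ known, such that

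- $B^{-1}M$ is upper triangular,
- the first $k$ columns of $M$ are those of $B$, and
- the last $N-k$ rows of $M^{-1}$ are integral.

Initially $M=B$. When $k=0$ we return $W=M$.

For one step put $d=\min(b,k)$. Divide the indices into the first $k-d$, the *middle* $d$, and the last $N-k$. Let $\Pi$ consist of the unit columns with middle indices, and put
$$Y=\Pi^{\mathsf T}M^{-1},\qquad \Lambda=Y\mathbb Z^N .$$
Since $YM=\Pi^{\mathsf T}$, the lattice $\Lambda$ contains $\mathbb Z^d$. Let $\delta=[\Lambda:\mathbb Z^d]$ and $t=1+\log\delta$. As $\Lambda/\mathbb Z^d$ is a quotient of $M^{-1}\mathbb Z^N/\mathbb Z^N$, the number $\delta$ divides $\det M$.

We shall find an upper triangular basis $L$ of $\Lambda$ with entries in $[0,1]$, and an integer matrix
$$C=M\begin{pmatrix}\Theta\\L\\0\end{pmatrix}\quad\text{with }\|\Theta\|\le3t. \tag{4}$$
Replace the middle columns of $M$ by $C$. The middle rows of the inverse become $L^{-1}Y$, which is integral, and the last rows are unchanged. The invariants thus hold for $k-d$.

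The value $|\det M|$ is divided by $\delta=1/|\det L|$. So the numbers $t$ of all steps sum to $O(m\log m)$. Moreover, (4) expresses $C$ in terms of columns of $B$ alone. Hence $\|C\|\le3tN\|B\|$, and entry sizes do not accumulate from step to step.

It remains to find $L$ and $C$. Write $\equiv$ for equality of rational matrices up to an integer matrix. All denominators below divide $\det M$, so powers of $q$ can be cancelled in such congruences. Choose $\kappa=O(m\log m)$ such that $q^{\kappa-j}\ge Nq\|M^{-1}\|$ for all $j\le\log|\det B|$.

*(i) Generators of $\Lambda$.* Compute a $\kappa$-residue $\Pi'$ of $\Pi$ with respect to $M^{\mathsf T}$, and let $Y'=\Pi'^{\mathsf T}M^{-1}$. Then $Y\equiv q^\kappa Y'$, and $\|Y'\|\le3$ by (2). Since $q$ is invertible modulo $\det M$,
$$\Lambda=Y'\mathbb Z^N+\mathbb Z^d .$$
In particular, $\delta Y'$ is an integer matrix of norm at most $3\delta$.

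For $c=1,2,4,\dots$, compute $Y'\bmod q^c$ by Lemma 3.2(a), and apply rational reconstruction to its entries. Form their least common denominator $s$, abandoning the attempt if reconstruction fails or $s$ exceeds $q^c$. Accept the candidate $\hat Y$ if $(s\hat Y)M=s\Pi'^{\mathsf T}$. This test is one matrix product after splitting $s\hat Y$ into base-$q$ digits.

Only $Y'$ can be accepted, and it is accepted once $q^c>18\delta^2$. The time is $\tilde O(m^\omega(1+bt/m))$, and the final $s$ divides $\delta$.

*(ii) A triangular basis.* Start with the basis $s\,\mathrm{Id}$ of $s\mathbb Z^d$. Insert the columns $v$ of $sY'$, reduced modulo $s$, one at a time. To insert $v$, do the following for $i=d,\dots,1$:

1. Apply a unimodular $2\times2$ operation to the $i$th basis column and $v$, which replaces their $i$th entries by their gcd and 0.
2. Reduce the first $i-1$ entries of both columns modulo $s$.

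The reduction preserves the generated lattice. Indeed, the first $i-1$ basis columns are still those of a triangular basis of a lattice containing $s\mathbb Z^d$. They therefore generate a lattice containing $s\mathbb Z^{i-1}\times\{0\}$.

The outcome is an upper triangular basis $sL$ of $s\Lambda$ with entries in $[0,s]$. Modulo $s$, it consists of the first $d$ columns of $(0,sY')$ times a product of $dN$ recorded operations. Apply this product, from right to left, to the first $d$ unit vectors, working modulo $s$. The last $N$ rows of the result form a matrix $U$ with entries in $[0,s)$ and $Y'U\equiv L$. This part costs $\tilde O(mb^2t)$.

*(iii) Short preimages.* Write $U=\sum_jq^jU_j$ with at most $t$ digit matrices. Let $U'$ be the sum of $(\kappa-j)$-residues of the $U_j$ with respect to $M$. By Lemma 3.1 this costs $\tilde O(m^\omega(1+bt/m))$.

We have $M^{-1}U\equiv q^\kappa M^{-1}U'$, and $\|M^{-1}U'\|\le3t$ by (2). It follows that
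$$q^\kappa YU'\equiv YU\equiv q^\kappa Y'U\equiv q^\kappa L,$$
so $YU'\equiv L$. The last $N-k$ rows of $M^{-1}U'$ are integral by the invariant. Therefore
$$M^{-1}U'=\begin{pmatrix}\Theta\\L\\0\end{pmatrix}+D,$$
where $\|\Theta\|\le 3t$, and $D$ is an integer matrix whose first $k-d$ rows vanish and whose norm is at most $3t+1$. Take $q>6\log|\det B|+8$. Then $D$ can be read from $M^{-1}U'$ and $L$ modulo $q$, and $C=U'-MD$ satisfies (4).

There are $O(m/b)$ steps and $\sum t=\tilde O(m)$. The total time is $\tilde O(m^{\omega+1}/b+m^\omega b+m^2b^2)=\tilde O(T)$. ∎

## 4. THE NEW ALGORITHM

In this section the field is $\mathbb Q$. Let $F_j$ be the span of $a_1,\dots,a_j$, and let $r(j)=\dim F_j$. Consider a partition of $\{1,\dots,K\}$ into intervals. For an interval $I=(i,j]$, let $A_I$ consist of its columns, let $\ell_I$ be the number of non-zero entries of $A_I$, and put $d_I=r(j)-r(i)$. We call $I$ *light* if $d_I\le b$ and $\ell_I\le bn$, and *heavy* otherwise.

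A non-singular $N\times N$ matrix $B$ is *adapted* to the partition if, for every interval endpoint $j$, its first $r(j)$ columns span $F_j$. Given such a matrix, let $S_I$ consist of rows $r(i)+1,\dots,r(j)$ of $B^{-1}$, and put $Y_I=S_IA_I$.

> **input:** a directed graph $G$ with non-negative edge weights.
> **output:** an MCB of $G$.
>
> 1. Construct the sorted matrix $A$ of isometric cycles.
> 2. Find a partition into light intervals, the ranks at their endpoints, and a small adapted matrix $B$.
> 3. Replace $B$ by the unimodular matrix $W$ of Lemma 3.4.
> 4. For every interval $I$, compute $\operatorname{eb}(Y_I)$ and output the corresponding cycles.

Fig. 1. The algorithm for directed graphs.

**Theorem 4.1.** *The algorithm of Figure 1 returns an MCB.*

*Proof.* The matrix $W$ is adapted, because $B^{-1}W$ is upper triangular. For $I=(i,j]$, the restriction of $S_I$ to $F_j$ has kernel $F_i$. So a column of $A_I$ is spanned by the preceding columns of $A$ exactly when its image is spanned by the preceding columns of $Y_I$. The output is therefore $\operatorname{eb}(A)$. ∎

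### 4.1 Intervals computation

We make two observations. First, the Gram matrices $\Gamma_J=A_JA_J^{\mathsf T}$ of $\tilde O(m/b)$ disjoint intervals $J$ can be computed in total time $\tilde O(T)$. Recall that $A$ has at most $m^2$ non-zero entries. For columns with at most $\sqrt m$ such entries, add the outer products directly, in time $\tilde O(m^{5/2})$. At most $m^{3/2}$ columns remain. Divide them, within each interval, into groups of at most $m$. There are $\tilde O(\sqrt m+m/b)$ groups, and each needs one matrix product. Every $\Gamma_J$ is small and has the same column space over $\mathbb Q$ as $A_J$.

Second, write $S_I=\Pi^{\mathsf T}B^{-1}$, where $\Pi$ consists of $d_I$ unit columns. For a Gram matrix $\Gamma$ put
$$P=\begin{pmatrix}\Gamma&B\\B^{\mathsf T}&0\end{pmatrix},\qquad U=\begin{pmatrix}0\\\Pi\end{pmatrix}.$$
The lower right block of $P^{-1}$ is $-B^{-1}\Gamma B^{-\mathsf T}$. Hence
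$$|\det P|=(\det B)^2,\qquad -U^{\mathsf T}P^{-1}U=S_I\Gamma S_I^{\mathsf T}. \tag{5}$$
Thus Lemma 3.3 applies to $S_I\Gamma S_I^{\mathsf T}$ without our having to write down $S_I$.

**Lemma 4.2.** *Step 2 can be carried out in time $\tilde O(T)$ and produces $\tilde O(m/b)$ intervals.*

*Proof.* Begin with one interval and $B=\mathrm{Id}$. In each round, bisect all heavy intervals. A single column forms a light interval, so there are $O(\log m)$ rounds. Since $\sum d_I=N$ and $\sum\ell_I\le nN$, each round has at most $2N/b$ heavy intervals.

At the start of a round, compute $|\det B|$ and the Gram matrices of the left halves of the heavy intervals. Let $I=(i,j]$ be heavy, with left half $J=(i,h]$. The positive semidefinite matrix $H=S_I\Gamma_JS_I^{\mathsf T}$ has rank
$$\rho=\operatorname{rank}(S_IA_J)=r(h)-r(i).$$
By (5) and Lemma 3.3, we find $\rho$ and a non-zero principal minor $\det H_{R,R}$ of order $\rho$ in time $\tilde O(m^\omega(1+d_I/b))$.

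Choose a prime $p=\tilde O(m)$ dividing neither $\det B$ nor the integer $(\det B)^2\det H_{R,R}$. The matrix $S_I\Gamma_J$ has rank $\rho$ over $\mathbb Q$. It keeps this rank modulo $p$, since $H_{R,R}$ remains non-singular.

Compute the earliest basis of $(S_I\Gamma_J,\mathrm{Id})=S_I(\Gamma_J,B\Pi)$ modulo $p$. It selects $\rho$ columns of $\Gamma_J$ followed by $d_I-\rho$ columns of $B\Pi$. These vectors form a basis of $F_j$ modulo $F_i$, and the first $\rho$ lie in $F_h$. Substituting them for $B\Pi$ makes $B$ adapted to both halves of $I$.

The substitutions for different intervals can be made simultaneously. Every column of $B$ is always a unit vector or a column of a Gram matrix, so $B$ stays small. A round costs $\tilde O(T)+\tilde O\bigl(m^\omega\sum_{I\text{ heavy}}(1+d_I/b)\bigr)=\tilde O(T)$. ∎

### 4.2 Cycles computation

From now on $S_I$ and $Y_I$ refer to the unimodular matrix $W$, so they are integer matrices. Put
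$$\eta_I=\det(\mathrm{Id}+Y_IY_I^{\mathsf T}),\qquad t_I=1+\log\eta_I .$$
All the $\eta_I$ can be computed in time $\tilde O(T)$, by (5) and Lemma 3.3 with $D=\mathrm{Id}$. The next lemma bounds the total precision.

**Lemma 4.3.** *Every minor of $Y_I$ has absolute value at most $\eta_I$. Moreover, $\sum_It_I=\tilde O(m)$.*

*Proof.* By the Cauchy–Binet formula, $\eta_I$ is the sum of the squares of the maximal minors of $(\mathrm{Id},Y_I)$. Up to sign, these include all minors of $Y_I$. This proves the first claim.

Now consider $X=(\mathrm{Id},W^{-1}A)$. Assign to the interval $I=(i,j]$ the columns $W^{-1}A_I$ and the unit columns $r(i)+1,\dots,r(j)$. These columns vanish below row $r(j)$, and in rows $r(i)+1,\dots,r(j)$ they form $(\mathrm{Id},Y_I)$.

Choosing $d_I$ of these columns for every $I$ gives a block triangular $N\times N$ submatrix of $X$. The squared determinants of all such submatrices sum to $\prod_I\eta_I$. By Cauchy–Binet again,
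$$\prod_I\eta_I\le\det(XX^{\mathsf T})=\det(WW^{\mathsf T}+AA^{\mathsf T})\le m^{O(m)}.$$
The equality uses $\det W=\pm1$. The last inequality holds because $WW^{\mathsf T}+AA^{\mathsf T}$ is small. There are $\tilde O(m/b)$ intervals, so the second claim follows. ∎

**Lemma 4.4.** *For a light interval $I$, the set $\operatorname{eb}(Y_I)$ can be computed in time $\tilde O\bigl(m^\omega(1+bt_I/m)+mb^2t_I\bigr)$.*

*Proof.* By Lemma 3.2(a), compute $S_I$ modulo a power $Q$ of $q$ with $Q>2\eta_I$ and $\log Q=\tilde O(t_I)$. The matrix $Y_I$ has full row rank $d_I$. We use $d_I$ phases.

Before phase $k$ we have a set $C\subseteq\operatorname{eb}(Y_I)$ of $k-1$ columns, known exactly, whose first $k-1$ rows form a non-singular matrix. Let $\gamma$ be the row vector of cofactors for which $\gamma y$ is the determinant of the first $k$ rows of these columns followed by $y$. Then $\gamma\ne0$, and $\gamma$ annihilates the columns in $C$. Gaussian elimination finds $\gamma$ with $O(b^3)$ operations on $O(t_I)$-bit numbers.

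Form the support vector $\gamma S_I\bmod Q$ with $O(bm)$ operations. Evaluate it on all columns of $A_I$ with $O(\ell_I)$ operations. Each true value $\gamma S_Ia_j$ is zero or, up to sign, a minor of $Y_I$. By Lemma 4.3, it vanishes exactly when it vanishes modulo $Q$.

Some value is non-zero, since $Y_I$ has full row rank. The first such index $j$ belongs to $\operatorname{eb}(Y_I)$ by (1), and adding it to $C$ preserves the invariant. The column $S_Ia_j$ is recovered exactly from its value modulo $Q$ with $O(bm)$ operations.

After $d_I\le b$ phases, $C=\operatorname{eb}(Y_I)$. Each phase uses $O(b^3+bm+bn)=O(bm)$ operations, each of cost $\tilde O(t_I)$. ∎

By Lemmas 4.2–4.4, Step 4 takes time $\tilde O(m^{\omega+1}/b+m^\omega b+m^2b^2)=\tilde O(T)$. Theorem 2.1, Lemma 4.2 and Lemma 3.4 cover Steps 1, 2 and 3. We have proved our main result.

**Theorem 4.5.** *A minimum cycle basis of a directed graph with non-negative edge weights can be computed deterministically in time $\tilde O(m^{(2\omega+4)/3})$, and in particular in time $O(m^{2.915})$.*

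## 5. UNDIRECTED GRAPHS

Orient $G$ arbitrarily. We now want the earliest basis of $A$ modulo 2. We use the following form of the recursive support vector update of Kavitha et al. [2004].

**Lemma 5.1.** *Over $\mathbb F_2$, let $S$ be a $d\times N$ matrix with $d\le N$, and let $I$ be an interval. Then $\operatorname{eb}(SA_I)$ can be computed in time $O(d\ell_I)+\tilde O(m^\omega)$.*

*Proof.* The procedure returns $C=\operatorname{eb}(SA_I)$ and a matrix $S'$, with rows in the row space of $S$, such that $S'A_C$ is square and non-singular. For one row, scan $A_I$ in time $O(\ell_I)$.

Otherwise split $S$ into halves $S_1$ and $S_2$, and recursively obtain $(C_1,S_1')$ from $S_1$. Replace $S_2$ by
$$S_2-(S_2A_{C_1})(S_1'A_{C_1})^{-1}S_1',$$
which annihilates $A_{C_1}$ and leaves the row space of $S$ unchanged. Then recursively obtain $(C_2,S_2')$ from it.

The sets $C_1$ and $C_2$ are disjoint, and both lie in $\operatorname{eb}(SA_I)$ by (1). Their sizes sum to $\operatorname{rank}(S_1A_I)+\operatorname{rank}(S_2A_I)\ge\operatorname{rank}(SA_I)$. Hence $C=C_1\cup C_2$. Stacking $S_1'$ and $S_2'$ gives a suitable $S'$, since $S'A_C$ is then block triangular.

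A call with $k$ rows spends $\tilde O(mk^{\omega-1})$ time outside its recursive calls. This sums to $\tilde O(m^\omega)$. ∎

### 5.1 Small loss of rank

Recall that $\tau$ is the maximum of $N-\operatorname{rank}_{\mathbb F_2}(\mathcal B)$ over all directed MCBs $\mathcal B$. In particular, $\tau=0$ when every directed MCB is also an undirected basis.

The earliest basis of $A$ over $\mathbb Q$ is a directed MCB, so each of its subsets loses at most $\tau$ in rank modulo 2. Consequently
$$\operatorname{rank}_{\mathbb F_2}(a_1,\dots,a_i)\ge r(i)-\tau\quad\text{for all }i. \tag{6}$$

Run Steps 1–3 of Figure 1, and then process the intervals from left to right over $\mathbb F_2$. On reaching $I=(i,j]$, we know a basis of the span $\mathcal U$ of $a_1,\dots,a_i$. Let $\mathcal V$ be the span modulo 2 of the first $r(j)$ columns of $W$. Since $W$ is adapted and unimodular, $a_1,\dots,a_j$ are integer combinations of these columns. They therefore lie in $\mathcal V$. By (6),
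$$\dim\mathcal V-\dim\mathcal U\le b+\tau .$$

Extend the basis of $\mathcal U$ to one of $\mathcal V$ and then to one of $\mathbb F_2^N$, and invert the resulting matrix. In time $\tilde O(m^\omega)$ this gives a matrix $S$ with at most $b+\tau$ rows whose restriction to $\mathcal V$ has kernel $\mathcal U$. The cycles of the earliest basis that lie in $I$ are exactly $\operatorname{eb}(SA_I)$.

By Lemma 5.1, all intervals together cost $O((b+\tau)mn)+\tilde O(m^{\omega+1}/b)$.

**Theorem 5.2.** *A minimum cycle basis of a simple undirected graph with non-negative edge weights can be computed deterministically in time $\tilde O(m^{(2\omega+4)/3})+O(\tau mn)$, where $\tau$ is the largest loss of rank modulo 2 of a directed MCB.*

### 5.2 Arbitrary graphs

Mehlhorn and Michail [2009] gain a logarithmic factor by packing bits into words. We combine packing with tables of short paths, in the manner of Arlazarov et al. [1970].

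Put $\mu=m^{1/4}$. A *piece* is a walk whose inner vertices all have degree at least 2, and for which the product of their degrees is at most $\mu$. A piece has at most $\log\mu$ inner vertices. Fix its first edge, with direction, and its length. A simple random walk then follows any such piece with probability at least $1/\mu$, so there are at most $\mu$ of them. In total there are $O(m\mu\log m)$ pieces.

Traverse each isometric cycle $C$ from one of its vertices, cutting it greedily into maximal pieces. Let $\varphi(C)=\sum_{v\in C}\log\deg v$. For every piece except the last, the inner vertices and the terminal vertex have degree product greater than $\mu$. These vertex sets are disjoint. So a cycle with more than one piece has at most $2\varphi(C)/\log\mu$ pieces.

By Theorem 2.1 and concavity of the logarithm,
$$\sum_C\varphi(C)\le N\sum_v\log\deg v\le Nn\log(2m/n).$$
Distinct cycles that consist of one piece give distinct pieces. The total number of occurrences of pieces is therefore
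$$\lambda=O\!\left(m^{5/4}\log m+\frac{mn\log(2m/n)}{\log m}\right).$$
In time $\tilde O(mn)$ we cut the cycles, identify equal pieces by sorting, and store each cycle as a list of piece numbers.

Now run the recursion of Lemma 5.1 on all of $A$, with $S=\mathrm{Id}$, but stop at calls with at most $h=\lceil\log\mu\rceil$ rows. There are $O(m/\log m)$ such calls. In each of them:

1. Pack each column of the current $S$ into a word, and give tree edges the zero word.
2. Tabulate the exclusive-or along every distinct piece, in time $\tilde O(m^{5/4})$.
3. Obtain all columns of $SA$, one word each, in time $O(\lambda)$.
4. Scan these words in order, keeping a Boolean table of their current span.

The table has at most $2^h=O(\mu)$ entries and changes at most $h$ times. Each membership test takes constant time. This finds $C=\operatorname{eb}(SA)$, and elimination on the at most $h\times h$ matrix $SA_C$ gives $S'$.

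The total time is $O(\lambda m/\log m)+\tilde O(m^\omega+m^{9/4})$. Since $\sqrt m\le n\le m$ and $\omega<5/2$, we obtain the following.

**Theorem 5.3.** *A minimum cycle basis of a simple undirected graph with non-negative edge weights can be computed deterministically, on a RAM with $\Theta(\log m)$-bit words, in time $O(m^2n\log(2m/n)/\log^2n)$. For $m=O(n)$ this is $O(n^3/\log^2n)$.*

## 6. CONCLUSIONS AND OPEN PROBLEMS

We have shown that directed minimum cycle bases can be found deterministically in time subcubic in the number of edges. Two properties of the rationals made this possible. A Gram matrix preserves the span of a set of cycles, and one sum of squares bounds the precision needed in all intervals together.

Neither property has a direct analogue over $\mathbb F_2$. We have not obtained a deterministic $O(n^{3-\epsilon})$ bound for all sparse undirected graphs. By Theorem 5.2, the remaining instances are those in which a minimum directed basis loses nearly linear rank modulo 2. It is also open whether the directed problem can be solved deterministically in time $\tilde O(m^\omega)$.
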